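# EXTREME DUAL-FEASIBLE FUNCTIONS AT THE LIMIT OF SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Dual solutions of the cutting stock linear program can be completed to staircase maximal dual-feasible functions. We ask how far from a staircase a maximal function can be if it is extreme, that is, not the average of two others, and we find the exact limit in terms of smoothness. An extreme function with a Lipschitz derivative is the identity. On the other hand, for every $\omega$ with $\omega(h)/h\to\infty$ as $h\to0$, we construct a strictly increasing extreme function, other than the identity, whose derivative has modulus of continuity at most $\omega$ at all small distances. This function extends no basic dual solution of any cutting stock instance, except possibly the trivial one given by the relative item sizes.

**Keywords:** Integer programming, dual-feasible functions, extremality, smoothness.

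## 1. INTRODUCTION

A function $f:[0,1]\to[0,1]$ is a *dual-feasible function (DFF)* if $\sum x_i\le1$ implies $\sum f(x_i)\le1$ for every finite family of nonnegative numbers. Such functions give bounds and valid inequalities for problems with knapsack constraints [Clautiaux *et al.*, 2010].

A DFF is *maximal* (MDFF) if no other DFF lies above it. An MDFF is *extreme* if it is not the average of two different MDFFs. An average never gives a better bound than both of its terms, which explains the interest in extreme functions [Rietz *et al.*, 2012].

Every MDFF is nondecreasing and superadditive, and satisfies $f(0)=0$ and $f(x)+f(1-x)=1$ [Alves *et al.*, 2016, Theorem 2.1]. We use the following converse from [Rietz *et al.*, 2010], in the form given in [Rietz *et al.*, 2011].

**Theorem 1:** A function $f:[0,1]\to\mathbb R_+$ with $f(0)=0$ and $f(x)+f(1-x)=1$ for all $x$ is an MDFF if
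$$f(x_1)+f(x_2)+f(x_3)\le1\quad\text{whenever } 0<x_1\le x_2\le x_3,\ \ x_1+x_2+x_3=1. \tag{1}$$

The strategy of [Rietz *et al.*, 2011] starts from a cutting stock instance with roll length $L$ and item sizes $\ell_i$. It takes the simplex multipliers $d_i$ of the linear program of [Gilmore and Gomory, 1961], sets $f(\ell_i/L)=d_i$, and completes $f$ to a staircase MDFF. One may ask whether some completion of this kind reaches every extreme function, and whether the jumps, corners and flat parts seen in the known families are unavoidable. The closest earlier results are the following.

- Analytic criteria for extremality, and their application to the classical families, are given in [Rietz *et al.*, 2012] and [Alves *et al.*, 2016].
- [Köppe and Wang, 2017] found many further piecewise linear extreme MDFFs. Their Lemma E.1 states that a strictly increasing extreme MDFF with finitely many linear pieces is the identity.
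- For the related infinite group problem, iterative constructions give extreme functions that are not piecewise linear [Basu *et al.*, 2012], that are singular [Köppe and Zhou, 2015], or that have infinitely many slopes [Basu *et al.*, 2018]. None of these is differentiable everywhere.

To our knowledge, no strictly increasing extreme MDFF and no differentiable one was known apart from the identity. Section 2 constructs a function with both properties, whose derivative is as close to Lipschitz as desired. Section 3 shows that a Lipschitz derivative is impossible. Section 4 shows that the new function does not arise from any nontrivial basic dual solution.

## 2. NEW EXTREME DUAL-FEASIBLE FUNCTIONS

***Assertion 1:*** Let $\omega:(0,1]\to\mathbb R_+$ satisfy $\omega(h)/h\to\infty$ as $h\to0$. There is a strictly increasing, continuously differentiable, extreme MDFF $f$ with $f'(0)=0$ such that $|f'(x)-f'(y)|\le\omega(|x-y|)$ whenever $|x-y|>0$ is small enough.

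For instance, $\omega(h)=h\log(1/h)$ makes $f'$ Hölder continuous with every exponent below 1.

A *pair* $(g,G)$ consists of two continuous functions on $\mathbb R$, or on $[0,\infty)$, with
$$G(y+z)\le g(y)+g(z)\quad\text{for all } y,z. \tag{2}$$
A point $(y,z)$ is *tight* if equality holds. The function $f$ will be built from $G$ near $0$ and from $g$ near $1/2$.

Smoothing a corner introduces new slopes, and each new slope is a possible way to perturb the function. We remove this freedom by giving every new slope two bumps of equal width and different heights.

**Example (one block):** Let $\theta\in\{1,5/4\}$ and $\operatorname{dist}(y,X):=\min_{x\in X}\max\{y-x,(x-y)/\theta\}$. Let $Z:=[0,1]\cup[7,8]\cup[14,15]$, and define
$$\gamma(y):=\begin{cases}\min\{\operatorname{dist}(y,Z),1\},&0\le y\le8,\\ \min\{\operatorname{dist}(y,Z),2\},&8\le y\le15,\end{cases}\qquad
\Gamma(s):=\begin{cases}\min\{\operatorname{dist}(s,Z+Z),1\},&0\le s\le23,\\ \min\{\operatorname{dist}(s,Z+Z),2\},&23\le s\le30.\end{cases}$$

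An *edge* is a maximal interval of linearity. The function $\gamma$ vanishes on the *valleys* $V_i=[7i,7i+1]$, $i=0,1,2$. Between $V_i$ and $V_{i+1}$ it has three edges:

- a rising edge $U_i$ of slope $1$;
- a *top* $T_i=[7i+1+h_i,\ 7i+7-\theta h_i]$ at height $h_i$, where $(h_0,h_1)=(1,2)$;
- a falling edge $D_i$ of slope $-1/\theta$.

Likewise, $\Gamma$ has valleys $V_i'=[7i,7i+2]$, $i=0,\dots,4$, separated by edges $U_i',T_i',D_i'$. Here $T_i'=[7i+2+h_i',\ 7i+7-\theta h_i']$, with heights $(h_0',\dots,h_3')=(1,1,1,2)$. All edges have length at least $1/2$.

**Chains of blocks.** We place blocks on a convex polygonal function $\varphi$ that has slope $t_j$ on *block* $j$, the interval $[a_j,a_j+15\delta_j]$. Two choices are needed.

- *The arithmetic chain* with parameter $N\ge2$ is defined on $\mathbb R$. It has $\theta=1$, $t_j=j/N$ for $0\le j\le N$, and $\delta_j=1/(15(N-1))$ for all $j$. Blocks $1,\dots,N-1$ fill $[-\frac12,\frac12]$. Outside this interval, $\varphi(x)=x_+:=\max\{x,0\}$.
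- *The geometric chain* is defined on $[0,\infty)$. It has $\theta=5/4$, $t_j=a_j=\theta^j$ and $\delta_j=\theta^j/60$ for $j\le0$. The blocks $j\le-1$ fill $(0,1]$. Moreover $\varphi(0)=0$, and $\varphi$ has slope $1$ on $[1,\infty)$.

Put $w_j:=t_{j+1}-t_j$. In both cases $w_j=\theta w_{j-1}$ and $\delta_j=\theta\delta_{j-1}$. For every block define
$$g_0(a_j+\delta_jy):=\varphi(a_j+\delta_jy)+\delta_jw_j\gamma(y),\qquad 0\le y\le15,$$
$$G_0(2a_j+\delta_js):=2\varphi(a_j+\delta_js/2)+\delta_jw_j\Gamma(s),\qquad 0\le s\le30.$$
Elsewhere let $g_0:=\varphi$ and $G_0(x):=2\varphi(x/2)$.

The slopes in block $j$ are $t_{j-1},t_j,t_{j+1}$. Every corner of $g_0$ or $G_0$ joins two consecutive slopes $t_j$ and $t_{j+1}$, and we call $j$ its *type*.

To work *in the coordinates of block $j$* means to use the arguments $y,s$ above, to subtract the affine parts coming from $\varphi$ on that block, and to divide by $\delta_jw_j$. This does not affect (2).

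A *corner triple* is a triple $(y,z,y+z)$ of corners of $g_0,g_0,G_0$, all of the same type, such that $(y,z)$ is tight and one of the following holds:

- all three corners are convex;
- one of $y,z$ is convex, and the other two corners are concave.

***Lemma 1:*** $(g_0,G_0)$ is a pair. If $(y,z)$ is tight, and $y$ or $z$ is a concave corner or $y+z$ is a convex corner, then $(y,z,y+z)$ is a corner triple.

*Proof:* Where $G_0(x)=2\varphi(x/2)$, inequality (2) follows from $g_0\ge\varphi$ and convexity. Otherwise we use the coordinates of a block with $s=y+z\in[0,30]$, and assume $y\le z$. Outside $[0,15]$ we have $g_0\ge\varphi\ge\operatorname{dist}(\cdot,Z)$. Also,
$$\operatorname{dist}(y+z,Z+Z)\le\operatorname{dist}(y,Z)+\operatorname{dist}(z,Z),$$
and this remains true when each term is truncated at $1$, or each at $2$. This proves (2) if $s\le23$ or $y\ge7$. In the remaining case, $g_0(y)\ge0$ and $g_0(z)\ge z-15>s-23\ge\Gamma(s)$.

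At a tight point, moving one variable, or both in opposite directions, gives the following inequalities between one-sided slopes:
$$g_0'(y^-)\le G_0'(s^-),\qquad G_0'(s^+)\le g_0'(y^+),\qquad g_0'(z^-)\le g_0'(y^+).$$
They also hold with $y$ and $z$ exchanged. Recall that corners join consecutive slopes. Hence a convex corner at $s$ forces convex corners of the same type at $y$ and $z$. A concave corner at $y$ forces a concave corner at $s$ and a convex corner at $z$, again of the same type. ∎

Write $X^-$ and $X^+$ for the left and right ends of an edge $X$. The formulas of the Example give the following corner triples in every block:
$$(V_i^-,V_k^-,V_{i+k}'^{-}),\quad(V_i^+,V_k^+,V_{i+k}'^{+})\qquad\text{for } i,k\in\{0,1,2\}, \tag{3}$$
$$(T_i^-,V_k^+,T_{i+k}'^{-}),\quad(T_i^+,V_k^-,T_{i+k}'^{+})\qquad\text{for }(i,k)\in\{(0,0),(0,1),(0,2),(1,2)\}. \tag{4}$$
The first two entries of a triple may be exchanged.

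**Rounding the corners.** A *profile* is a pair $(\beta,\sigma)$ of continuously differentiable functions on $\mathbb R$, with derivatives in $[0,1]$, such that $\beta(\xi)=\xi_+$ for $|\xi|\ge1$ and $\sigma(\xi)=\xi_+$ for $|\xi|\ge2$. Both functions then lie between $\xi_+$ and $\xi_++2$. One profile is given by $\beta(\xi)=(\xi+1)^2/4$ on $[-1,1]$ and $\sigma(\xi)=2\beta(\xi/2)$.

Let $0<\lambda\le1/100$ and $r_j:=\lambda\delta_j$. At a corner $x_0$ of type $j$, put $e=1$ if it is convex and $e=-1$ if it is concave. Let $\xi:=e(x-x_0)/r_j$. Near $x_0$, the function is an affine function of slope $t_j$ plus $e\,w_jr_j\,\xi_+$. *Rounding* with a profile replaces $\xi_+$ by $\psi(\xi)$, where

- $\psi=\beta$ at convex corners of $g_0$ and at concave corners of $G_0$;
- $\psi=\sigma$ at concave corners of $g_0$ and at convex corners of $G_0$.

The new derivative near the corner is $t_j+w_j\psi'(\xi)$.

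The *zone* of the corner is the interval $|\xi|\le1$ for $\beta$, and $|\xi|\le2$ for $\sigma$. The *doubled zone* has the same centre and twice the length. The doubled zones of one function are pairwise disjoint. The *core* of an edge is the closed interval left after removing the zones. A core in block $j$ is longer than $\delta_j/4$.

A corner triple has two $\beta$-corners and one $\sigma$-corner. If the coordinates at the former are $\xi_1,\xi_2$, then the coordinate at the latter is $\xi_1+\xi_2$. Near the triple, and in particular for $|\xi_1|,|\xi_2|\le2$, the rounded functions $g,G$ satisfy
$$g(y)+g(z)-G(y+z)=w_jr_j\,\big(\beta(\xi_1)+\beta(\xi_2)-\sigma(\xi_1+\xi_2)\big). \tag{5}$$

***Lemma 2:*** There is an absolute constant $\lambda\in(0,1/100]$ such that rounding any of the chains with any profile gives a pair.

*Proof:* Rounding lowers $g_0$ only near the ends of tops. In block coordinates, it lowers $g_0$ by at most $2\lambda$ at points of height at least $1-2\lambda$. Hence $g\ge\varphi$, and (2) holds wherever $G(x)=2\varphi(x/2)$.

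Any other value of $y+z$ lies in $[-1,31]$ in the coordinates of some block. There $G\le3$, while $g\ge0$ everywhere and $g\ge3$ outside $[-4,18]$. So a violation of (2) has $y,z\in[-4,18]$. Near this range, the unrounded functions and the ratios of zone lengths to $\lambda$ depend only on $\theta$ and on which neighbouring blocks exist. There are therefore finitely many configurations.

Suppose that one configuration has violations for a sequence $\lambda\to0$, with arbitrary profiles. Rounding changes the functions by $O(\lambda)$, so a subsequence of the violations converges to a tight point $(y,z)$ of $(g_0,G_0)$. Rounding with $\beta$ raises $g_0$ or lowers $G_0$, and so cannot cause a violation. Hence one of $y,z,y+z$ is a $\sigma$-corner, and by Lemma 1 they form a corner triple. For small $\lambda$, formula (5) holds on a fixed neighbourhood of $(y,z)$, and its right side is nonnegative. This is a contradiction. ∎

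Fix this $\lambda$, and put $\Lambda:=15/\lambda$. Rounding the arithmetic chain with parameter $N$ turns a profile into a new profile. Call this map $\Phi_N$. Under the uniform distance between derivatives, the profiles form a complete metric space of diameter at most $1$, and $\Phi_N$ contracts distances by the factor $1/N$.

Let $2\le N_1<N_2<\cdots$ be integers, to be chosen later. Applying $\Phi_{N_n}\circ\cdots\circ\Phi_{N_k}$ to a fixed profile and letting $k\to\infty$ gives profiles with
$$(\beta_n,\sigma_n)=\Phi_{N_n}(\beta_{n+1},\sigma_{n+1}),\qquad n\ge1.$$

Let $(g_*,G_*)$ be the geometric chain rounded with $(\beta_1,\sigma_1)$. The derivatives in block $j$ lie in $[t_{j-1},t_{j+1}]$. Therefore both $v(u)=g_*(u)$ and $v(u)=G_*(2u)/2$ satisfy $v(0)=0$, $v'\le1$, and
$$\theta^{-2}u\le v'(u)\le\theta u\quad(0\le u\le\theta),\qquad v'(u)=1\quad(u\ge\theta), \tag{6}$$
where $\theta=5/4$. In particular, they are continuously differentiable on $[0,\infty)$.

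***Lemma 3:*** Let $k(h)$ be the number of indices $k$ with $N_k\le1/h$. On an interval of length $h$, the oscillations of $g_*'$ and $G_*'$ are at most $C_0\Lambda^{k(h)}h$, where $C_0$ is an absolute constant.

*Proof:* Let $k_n(h)$ count only the indices $k\ge n$. We first bound the oscillations of $\beta_n'$ and $\sigma_n'$ by $181\Lambda^{k_n(h)}h$, by induction on $k_n(h)$. Write $N=N_n$, $\delta=1/(15(N-1))$ and $r=\lambda\delta$.

1. Let $h\ge\delta/4$. The interval contains at most $h(N-1)+1$ ends of blocks. So the oscillation is at most $(h(N-1)+3)/N\le181h$.
2. Let $h<\delta/4$. Then $N\le1/h$, so $k_{n+1}(h/r)\le k_n(h)-1$. The interval meets at most one zone. By induction, the oscillation is at most $N^{-1}\cdot181\Lambda^{k_n(h)-1}h/r$, and $1/(Nr)\le\Lambda$.

Now consider $g_*'$ or $G_*'$ on $[u,u+h]$. If $h\ge u/600$, then (6) bounds the oscillation by $\theta(u+h)\le601\theta h$. Otherwise the interval meets at most one zone. Since $w_j/r_j=\Lambda$ and $r_j<1$, the oscillation is then at most $181\Lambda^{k(h)+1}h$. ∎

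The next lemma is the source of extremality.

***Lemma 4:*** Let $(g,G)$ be $(g_*,G_*)$ with $J=[0,5/2]$, or $(\beta_n,\sigma_n)$ with $J=[-2,2]$. Let $p_1,p_2$ on $J$ and $p_3$ on $2J$ be Lipschitz functions with
$$p_1(y)+p_2(z)=p_3(y+z)\quad\text{for all tight }(y,z)\in J^2. \tag{7}$$
Then there is an affine function $q$ such that $p_1'=p_2'=q(g')$ and $p_3'=q(G')$ almost everywhere.

*Proof:* Unbounded cores are cut off at the ends of $J$ or $2J$.

We use a form of the Interval Lemma of Gomory and Johnson (see [Basu *et al.*, 2016]). If a convex polygon $\Pi\subseteq J^2$ with nonempty interior consists of tight points, then $p_1,p_2,p_3$ are affine, with a common slope, on the respective ranges of $y,z,y+z$ over $\Pi$. Indeed, $p_1'(y)=p_3'(y+z)=p_2'(z)$ almost everywhere in $\Pi$. So these derivatives equal one constant on each rectangle in $\Pi$, and the interior of $\Pi$ is connected.

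*Step 1: each $p_i$ is affine on each core.* For unbounded edges, take for $\Pi$ the square of the core of $g$. The range of $y+z$ is then exactly the corresponding core of $G$.

Next, take three edges of $g_0,g_0,G_0$ with equal slopes, such that some corner triple consists of one end of each. Let $\Pi$ be the set of $(y,z)$ for which $y,z,y+z$ lie in the respective cores. In the coordinates $(\xi_1,\xi_2)$ of that triple, $\Pi$ contains one of the squares $\pm[1,2]^2$. This square is tight by (5). Hence all of $\Pi$ is tight, because the slopes are equal.

The vertex $\pm(1,1)$ of the square corresponds to an end of each of the three cores. So if both ends of one of the edges occur in such corner triples, the range over $\Pi$ is its whole core. By (3) and (4), this applies to the first and third edge in each of
$$(V_i,V_k,V'_{i+k}),\qquad(T_i,V_k,T'_{i+k}),\qquad(U_i,U_k,U'_{i+k}),\qquad(D_i,D_{k-1},D'_{i+k}).$$
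The indices are those of (3) in the first case and those of (4) in the others. Here $U_2$ means the edge after $V_2$, and $D_{-1}$ means the edge before $V_0$. This covers all bounded edges for $p_1$ and $p_3$. Exchanging $y$ and $z$ covers them for $p_2$.

*Step 2: on the cores, the slope of $p_i$ depends only on the slope of the core.* Consider the corners of two copies of $g_0$, which carry $p_1$ and $p_2$, and those of $G_0$, which carries $p_3$. Link the members of each triple (3) and (4), using both orders of the first two entries.

All corners of type $j$ are then connected. They are the right ends of valleys and left ends of tops in block $j$, and the left ends of valleys and right ends of tops in block $j+1$, as far as these blocks exist. Within each block, (3) connects the valley ends and (4) attaches the ends of tops. The two blocks share a valley end.

At a corner triple of type $j$, the square $[-2,-1]^2$ shows that the $p_i$ have a common slope on the three adjacent cores of slope $t_j$. The square $[1,2]^2$ does the same for $t_{j+1}$. By connectivity, the $p_i$ have one slope on all cores of slope $t_j$ next to corners of type $j$. They also have one slope on all such cores next to corners of type $j-1$. If both types exist, a valley of block $j$ lies next to both. So there is a single value $q(t_j)$.

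*Step 3: the same holds inside the zones.* Call the cores *pieces of order 1*. The *pieces of order $k+1$* are the copies, in the doubled zones, of the pieces of order $k$ of the profile used for rounding. We claim that there is one function $q$ such that, on every piece of order at most $k$ and slope $t$, the corresponding $p_i$ is affine with slope $q(t)$. We use induction on $k$, for all pairs of the lemma at once. The case $k=1$ is Step 2.

At each corner $x_0$ of a corner triple of type $j$, replace the corresponding $p_i$ by
$$\xi\mapsto(e/r_j)\,p_i(x_0+er_j\xi).$$
This preserves derivatives. By (5), the three new functions, with the one at the $\sigma$-corner listed last, satisfy (7) for the profile. The induction hypothesis therefore gives one function $q$ for the three doubled zones.

The pieces of order at most $k$ of $\beta_n$ and of $\sigma_n$ have the same set of slopes. So any one of the three doubled zones determines this function. By connectivity, it is the same for all corners of type $j$. Its values at $t_j$ and $t_{j+1}$ agree with those of Step 2, since doubled zones overlap the adjacent cores. The intervals $[t_j,t_{j+1}]$ meet only at their ends, so these functions fit together. This proves the claim.

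The zones of $\beta_n$, or of $\sigma_n$, have total length at most $18(N_n-1)\cdot4\lambda\delta_j<1$. They lie in an interval of length at least $2$, which becomes a zone when the profile is used for rounding. So each further order at least halves the measure not covered by pieces. Hence $p_1'=p_2'=q(g')$ and $p_3'=q(G')$ almost everywhere, where $q$ is a bounded function on the slopes of all pieces.

*Step 4: $q$ is affine.* Let $y_0,y_1,y_2$ be the midpoints of the valleys of $g_0$ in block $j$. The points $(y_0,y_2)$ and $(y_1,y_1)$ are tight and have the same sum. So (7) gives
$$\int_{y_0}^{y_1}q(g'(y))\,dy=\int_{y_1}^{y_2}q(g'(y))\,dy.$$
Each interval contains four zones. On corresponding zones $g'$ is the same up to translation, so their contributions cancel. In the second interval, the rising core is longer by $\delta_j$, the falling core is longer by $\theta\delta_j$, and the top is shorter by $(1+\theta)\delta_j$. Thus
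$$q(t_{j+1})-q(t_j)=\theta\,\big(q(t_j)-q(t_{j-1})\big).$$
Since $w_j=\theta w_{j-1}$, the function $q$ is affine on the slopes of order 1.

Now use induction on the order, again for all pairs at once. The statement for order $k$, applied to the profile, shows that $q$ is affine on the slopes of order at most $k+1$ in each interval $[t_j,t_{j+1}]$. These slopes include both ends of the interval, so it is always the same affine function. ∎

*Proof of Assertion 1:* Write $g=g_*$ and $G=G_*$. Put $R:=5/4$, $\kappa:=1-\varphi(1)\in(0,1)$, $H:=5R$ and $Y:=H-3\kappa$. We have $g(u)\ge u-\kappa$, with equality for $u\ge R$. Similarly $G(x)\ge x-2\kappa$, with equality for $x\ge2R$. Define
$$F(x):=\begin{cases}G(x),&0\le x\le4R,\\ Y-g(H-x),&2R\le x\le H.\end{cases}$$
Both expressions equal $x-2\kappa$ on $[2R,4R]$, and $F\le G$ on $[0,H]$. Set
$$f(x):=\begin{cases}F(2Hx)/(2Y),&0\le x\le1/2,\\ 1-f(1-x),&1/2<x\le1.\end{cases} \tag{8}$$
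Then $f(0)=0$ and $f(1/2)=1/2$. By (6), $f'$ is continuous, vanishes at $0$, $1/2$ and $1$, and is positive elsewhere. So $f$ is strictly increasing.

*Maximality.* Since $(5/4)^3\le2$, the bounds (6) give $v(u)\le uv'(u)$. Hence $v(u)/u$ is nondecreasing, so $g$ and $G$ are superadditive. To check (1), scale the three sizes to $0<x\le y\le z$ with sum $2H$.

1. If $z\le H$, then $y\ge H/2\ge2R$. So $F(x)\le G(x)\le g(H-y)+g(H-z)=2Y-F(y)-F(z)$.
2. If $z>H$, we need $F(x)+F(y)\le F(x+y)$. For $y<2R$ this is the superadditivity of $G$. For $y\ge2R$ we have
$$F(x+y)-F(y)=g(H-y)-g(H-y-x)\ge g(x)\ge G(x)\ge F(x).$$

By Theorem 1, $f$ is an MDFF.

*Extremality.* Let $f=(f_1+f_2)/2$ with MDFFs $f_1,f_2$. Both are nondecreasing, so both are Lipschitz. If $(y,z)\in[0,2R]^2$ is tight, then the sizes $\frac{H-y}{2H},\frac{H-z}{2H},\frac{y+z}{2H}$ have sum $1$, and so do their values under $f$. The same must then hold for $f_1$. Hence
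$$p_1(u)=p_2(u):=\tfrac12-f_1\big(\tfrac{H-u}{2H}\big),\qquad p_3(s):=f_1\big(\tfrac s{2H}\big)$$
satisfy (7). The arguments of $f_1$ used here cover $[0,1/2]$.

By Lemma 4, $f_1(x)=Ax+Bf(x)$ on $[0,1/2]$ for some constants $A,B$. Then $f_2(x)=-Ax+(2-B)f(x)$. Both functions are nonnegative and $f'(0)=0$, so $A=0$. Evaluating at $1/2$ gives $B=1$. By symmetry, $f_1=f_2=f$.

*Smoothness.* Lemma 3 and (8) give $|f'(x)-f'(y)|\le C\Lambda^{k(h)}h$ for $h=|x-y|$. The constants $C$ and $\Lambda$ do not depend on the sequence $(N_k)$. Choose this sequence so that $\omega(h)\ge C\Lambda^kh$ for all $h\le1/N_k$. If $h\le1/N_1$, then $h\le1/N_{k(h)}$, and the required bound follows. ∎

## 3. THE LIMIT OF SMOOTHNESS

***Assertion 2:*** An extreme MDFF with a Lipschitz derivative on $[0,1]$ is the identity.

*Proof:* Let $f$ be an MDFF other than the identity, and let $t:=f'$ have Lipschitz constant $M$. Then $t$ is not constant, and $t(1-x)=t(x)$. Superadditivity gives $t\ge t(0)\ge0$. We construct $p\neq0$ such that $f\pm\varepsilon p$ are MDFFs for small $\varepsilon>0$.

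*Step 1: a set of regular slopes.* By the area formula for Lipschitz functions, almost every $\tau\in(t(0),\max t)$ has the property that $t'$ exists and is nonzero at every solution of $t(u)=\tau$. For such a $\tau$, the solutions are isolated, so there are finitely many, say $u_1(\tau),\dots,u_n(\tau)$.

Choose disjoint closed intervals $J_i\subset(0,1)$ around them with rational ends, signs $e_i$, a positive integer $K$, and rationals $a,b$ with $t(0)<a<\tau<b$, such that:

- (i) $e_i\,(t(x)-\tau)(x-u_i(\tau))\ge(x-u_i(\tau))^2/K$ for all $x\in J_i$;
- (ii) $1\in J_i+J_j$ implies $u_i(\tau)+u_j(\tau)=1$, and $1\in J_i+J_j+J_k$ implies $u_i(\tau)+u_j(\tau)+u_k(\tau)=1$;
- (iii) every $x$ with $t(x)\in[a,b]$ is interior to some $J_i$.

Conditions (i) and (ii) hold for short intervals and large $K$. Condition (iii) then holds, by compactness, for $a,b$ close to $\tau$.

There are only countably many choices of $(n,J_i,e_i,K,a,b)$. So one choice serves all $\tau$ in a set $S$ of positive outer measure. By (i),
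$$|x-u_i(\tau)|\le K\,|t(x)-\tau|\qquad(x\in J_i,\ \tau\in S). \tag{9}$$
Thus each $u_i$ is Lipschitz on $S$ and extends to its closure, preserving (i), (ii) and $t(u_i(\tau))=\tau$. We may therefore assume that $S\subseteq[a,b]$ is compact and has positive measure.

*Step 2: the perturbation.* The space $L^\infty(S)$ has infinite dimension. So it contains $\rho\ne0$ with $|\rho|\le1$, $\int\rho=0$, and $\int\rho u_i=0$ for all $i$. All integrals below are restricted to $S$. Define
$$p(x):=\int_{\tau<t(x)}\rho(\tau)\,(x-u_i(\tau))\,d\tau\qquad\text{for }x\in J_i, \tag{10}$$
and $p:=0$ outside the intervals $J_i$.

The conditions on $\rho$ give $p(x)=0$ unless $a<t(x)<b$. In particular, $p$ vanishes at the ends of each $J_i$. By (ii) and (iii), $p(1-x)=-p(x)$. By (i), on $J_i$ we have
$$p(x)=e_i\int\rho(\tau)\,\big(e_i(x-u_i(\tau))\big)_+\,d\tau .$$
So $p$ is Lipschitz. Its distributional second derivative on $J_i$ is, up to sign, the image of the measure $\rho\,d\tau$ under the injective map $u_i$. Hence $p\ne0$.

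*Step 3: an upper bound for the perturbation.* Take $x_1,x_2,x_3$ as in (1). Put
$$P:=p(x_1)+p(x_2)+p(x_3),\qquad\Delta:=1-f(x_1)-f(x_2)-f(x_3)\ge0.$$
Let $\mu$ be the difference between the largest and the smallest of the slopes $t(x_\nu)$.

If one of these slopes lies outside $(a,b)$, call it $\tau_0$. Then the part of each integral (10) over $\tau<\tau_0$ vanishes. Otherwise put $\tau_0:=t(x_1)$. Then all three points lie in intervals $J_i$, and the three parts over $\tau<\tau_0$ cancel by (ii).

In both cases, only integrals between $\tau_0$ and $t(x_\nu)$ remain. By (9),
$$|P|\le3K\mu^2. \tag{11}$$

*Step 4: a lower bound for the slack.* Let $\eta:=(a-t(0))/(4M)\le1/4$.

1. Let $x_1\ge\eta$. We use the usual gradient estimate for nonnegative functions (see [Glaeser, 1963]). Move the amount $h=\eta\mu/(2M)\le\eta$ from the point of smallest slope to the point of largest slope. Dual feasibility of the new triple gives $\Delta\ge h\mu-Mh^2\ge\eta\mu^2/(4M)$. By (11), $|P|\le12KM\Delta/\eta$.
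2. Let $x_1<\eta$. Then $p(x_1)=0$, so $P=p(x_2)-p(x_1+x_2)$ and $|P|\le\operatorname{Lip}(p)\,x_1$. If $P\ne0$, then $t>a$ at $x_2$ or at $x_1+x_2$. Hence $t\ge a-M\eta$ between these points, while $t\le t(0)+M\eta$ on $[0,x_1]$. Therefore $\Delta=f(x_1+x_2)-f(x_2)-f(x_1)\ge2M\eta\,x_1$.

So $|P|\le C_1\Delta$ with one constant $C_1$ for all triples, and $f\pm\varepsilon p$ satisfy (1) for small $\varepsilon$. They are symmetric and vanish at $0$. They are nonnegative for small $\varepsilon$, because $p$ is supported in the compact set $\{t\ge a\}$, where $f>0$. By Theorem 1 both are MDFFs, so $f$ is not extreme. ∎

## 4. COMPARISON WITH EARLIER CONSTRUCTIONS

Consider a cutting stock instance with $m$ item sizes $\mathbf l=(\ell_i)$ and roll length $L$. Its dual feasible region consists of the vectors $\mathbf d\ge0$ with $\mathbf d^T\mathbf a\le1$ for all cutting patterns $\mathbf a$. The simplex multipliers at an optimal basis form a vertex of this region.

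***Assertion 3:*** Let $f$ be a strictly increasing MDFF. If $d_i=f(\ell_i/L)$ defines a vertex of the dual feasible region, then $\mathbf d=\mathbf l/L$.

*Proof:* All $d_i$ are positive, so $\mathbf d^T\mathbf a=1$ for $m$ linearly independent patterns $\mathbf a$. None of these patterns has waste. Otherwise the waste could be added as a further item of positive value, contradicting the dual feasibility of $f$. Hence $\mathbf l/L$ solves the same $m$ equations. ∎

The function (8) therefore compares with earlier work as follows.

- The strategy of [Rietz *et al.*, 2011] cannot produce it from any nontrivial basic dual solution. This holds for every instance and for every way of choosing the remaining values, staircase or not.
- The family introduced in that paper, and the six families with which it is compared there, have finitely many linear pieces. So do their finite compositions and convex combinations. The function (8) is differentiable and not linear, so it is none of these.
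- The hypothesis of piecewise linearity cannot be dropped from Lemma E.1 of [Köppe and Wang, 2017], nor replaced by continuous differentiability. By Assertion 2 it can be replaced by a Lipschitz derivative, and strict monotonicity is then unnecessary.

## 5. CONCLUSIONS

An extreme MDFF other than the identity need not have a jump, a corner or a flat part. Its derivative can obey any prescribed bound $\omega$ with $\omega(h)/h\to\infty$ at small distances, but it cannot be Lipschitz. These results concern the structure of extreme functions, and we do not claim better numerical bounds from (8). That function is still affine on each of countably many intervals, which together have full measure. We leave open whether an extreme MDFF can be affine on no interval.
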